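# Stability of Nonlinear Filters under Arbitrary Observations: the Infinite Variance Threshold for Pseudo–Mixing Signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stability theorems for the filter of a nonergodic signal usually require observations that locate the signal. We determine when no assumption on the observations is needed. Let $X_n=f_n(X_{n-1})+W_n$ in $\mathbb R^m$, where the maps $f_n$ are 1–Lipschitz and the noise density is positive and roughly decreasing in $|w|$. If the noise has infinite variance, the filter forgets its initial condition in total variation, uniformly over all observation channels, even when the signal is transient. The rate is polynomial for symmetric power tails of index less than two. For $m\ge2$, infinite variance is also necessary. For Lipschitz constants larger than one, the exact condition is an infinite logarithmic moment. Finally, the filter of a symmetric random walk is stable for every time–invariant channel if and only if $m\le 2$ or the variance is infinite.

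**Key-words:** nonlinear filter, stability, pseudo–mixing, transient signal, random walk, heavy tails.

## 1 Introduction

A filter can forget its initial condition because of the signal, or because of the observations. The first mechanism was established under a mixing condition by Atar and Zeitouni [1] and by Del Moral and Guionnet [6]. Weaker conditions were found by Chigansky and Liptser [4], McDonald and Yüksel [16], and Kim, Mehta and Meyn [14]. For nondegenerate observations, van Handel [23] treated all aperiodic positive Harris recurrent signals.

For nonergodic signals, the available results rely on the second mechanism. Budhiraja and Ocone [3] assumed small observation noise. Le Gland and Oudjane [15] introduced pseudo–mixing signals, such as random walks with exponential or polynomial tails, and proved stability when each observation confines the signal to a compact set with high enough probability; see also Oudjane and Rubenthaler [18]. The signal–to–noise condition was removed by van Handel [22] and by Douc, Gassiat, Landelle and Moulines [8], but the observation function still has to be invertible, or nearly so.

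The problem of finding the signals whose filter is stable regardless of the observations is singled out in [22]. For homogeneous signals, the published sufficient conditions that we know all imply ergodicity. Our purpose is to solve this problem for the signals considered in [15],
$$X_n=f_n(X_{n-1})+W_n\in\mathbb R^m,$$
where the maps $f_n$ are $a$–Lipschitz. We call a signal *universally stable* if the filter forgets its initial condition uniformly over all sensors. A sensor may be noiseless or uninformative, may vary in time, and may be steered by past observations. Under a shape condition on the noise density, we obtain the following results.

- For $a=1$ and $m\ge2$, all these signals are universally stable **if and only if $\mathbb E|W|^2=\infty$**. Sufficiency holds in every dimension. For $a>1$ the exact condition is $\mathbb E\log^+|W|=\infty$, and for $a<1$ no condition is needed (Theorem 4.2).
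- For $a=1$ and symmetric power tails of index less than two, the rate is polynomial, with constants that do not depend on the sensor (Theorem 4.3).
- The filter of a symmetric random walk is stable for every *time–invariant* sensor **if and only if $m\le2$ or $\mathbb E|W|^2=\infty$** (Theorem 6.1).

Thus stability for all observations requires neither recurrence nor the ability to track the signal. On the other hand, a Gaussian random walk in $\mathbb R^3$, observed through a quadratic function in Gaussian noise, has an unstable filter (Theorem 5.1). This signal forgets its own initial condition in total variation, so the inheritance theorem of [23] does not extend to nonergodic signals. One case is not completely settled: for $a=1$, $m=1$ and time–varying sensors, our counterexample needs a regular density and slightly more than a finite variance.

The threshold has a simple explanation. With infinite variance, the signal makes infinitely many steps comparable to its whole spread, and each of them erases part of the past, whatever is observed. With finite variance such steps eventually stop, and a sensor can keep two candidate trajectories apart without revealing which one is true.

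To prove this, we measure a signed combination of two filters by the geometric mean of its positive and negative masses. On average the correction step cannot increase this quantity, while the prediction step decreases it by cancellation. As in [15] we localize on large sets, but the localization error is now *multiplied* by the local mixing constant, instead of being divided by its fourth power. Quantities that are monotone along the filter have been used before, namely relative entropy in [5] and conditional variance in [14].

Section 2 describes the model, and Section 3 gives a sufficient condition valid for general Markov signals. It is applied to Lipschitz signals in Section 4. Unstable filters are constructed in Section 5, and Section 6 completes the classification for time–invariant sensors.

## 2 Signal and observation model

Let $E=\mathbb R^m$, and let $F$ be a standard Borel space. The signal $\{X_n,\ n\ge0\}$ in $E$ and the observations $\{Y_n,\ n\ge1\}$ in $F$ are generated by Markov kernels $Q_n$ and $G_n$:

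- given $X_{0:n-1}$ and $Y_{1:n-1}$, the state $X_n$ has distribution $Q_n(X_{n-1},\cdot)$,
- given $X_{0:n}$ and $Y_{1:n-1}$, the observation $Y_n$ has distribution $G_n(X_n,Y_{1:n-1},\cdot)$.

The sequence $G=\{G_n\}$ is called a *sensor*. It is *open–loop* if $G_n$ does not depend on $Y_{1:n-1}$, and *fixed* if in addition it does not depend on $n$. The model $Y_n=h(X_n)+V_n$ with i.i.d. noise is a fixed sensor. No likelihood function is required to exist.

For two initial distributions $\mu_0$ and $\mu_0'$, let $\mathbb P$ and $\mathbb P'$ be the corresponding laws, and set
$$\mu_n=\mathbb P[X_n\in\cdot\mid Y_{1:n}],\qquad \mu_n'=\mathbb P'[X_n\in\cdot\mid Y_{1:n}].$$
The following assumption is in force throughout.

**Assumption H1** The distributions $Q_1(x,\cdot)$, $x\in E$, are mutually absolutely continuous.

It holds for pseudo–mixing kernels, which satisfy $Q(x',\cdot)\ge\varepsilon^2(D)\,Q(x,\cdot)$ whenever $|x-x'|\le D$, in the notation of [15, Definition 4.1]. Under H1, the laws $\mathbb P$ and $\mathbb P'$ are equivalent on $\sigma(X_n,Y_n,\ n\ge1)$, with a density that depends on $X_1$ only. Hence both filters are defined $\mathbb P$–a.s.

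We write $\langle\mu,w\rangle=\int w\,d\mu$. The total variation norm is normalized so that $\|\mu_n-\mu_n'\|\le2$.

**Definition 2.1.** *The filter is* stable *for a given sensor if $\|\mu_n-\mu_n'\|\to0$, $\mathbb P$–a.s., for all $\mu_0,\mu_0'$. The signal is* universally stable *if the filter is stable for every sensor and if, for all $\mu_0,\mu_0'$,*
$$\lim_{n\to\infty}\ \sup_G\ \mathbb E\|\mu_n-\mu_n'\|=0 .$$

## 3 Stability and cancellation

Toss a fair coin $J\in\{0,1\}$, and start the signal from $\mu_0$ if $J=1$ and from $\mu_0'$ otherwise. Let $\bar{\mathbb P}$ be the resulting law, let $\pi_n=\bar{\mathbb P}[X_n\in\cdot\mid Y_{1:n}]$, and define
$$u_n=\bar{\mathbb P}[J=1\mid X_n,Y_{1:n}],\qquad \bar u_n=\bar{\mathbb P}[J=1\mid Y_{1:n}].$$
We also regard $u_n$ as a function on $E$ depending on $Y_{1:n}$. For $t\in[0,1]$ and a function $w\ge1$, set
$$\sigma_n=(u_n-t)\,\pi_n,\qquad N_n(w)=\big(\langle\sigma_n^+,w\rangle\,\langle\sigma_n^-,w\rangle\big)^{1/2},$$
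where $\sigma_n^\pm$ are the positive and negative parts of $\sigma_n$. We write
$$N_n=N_n(1),\qquad s_n=\sup_{0\le t\le 1}\bar{\mathbb E}[N_n].$$
Finally, the *overlap* of the kernel $Q_n$ is
$$\omega_n(x,x')=\big(Q_n(x,\cdot)\wedge Q_n(x',\cdot)\big)(E).$$

The first lemma reduces stability to the decay of $s_n$. The representation of the filters used in its proof is standard, see [4, 23].

**Lemma 3.1.** *We have $\bar{\mathbb E}(u_n-\bar u_n)^2\le2s_n$, and for any $M\ge1$*
$$\mathbb E\|\mu_n-\mu_n'\|\le4M\sqrt{2s_n}+2\,(\mu_0Q_1-M\mu_0'Q_1)^+(E).\tag{1}$$
*If $u_n-\bar u_n\to0$ in probability, then $\|\mu_n-\mu_n'\|\to0$ a.s.*

*Proof of Lemma 3.1.* Since $\sigma_n(E)=\bar u_n-t$, the smaller of the two masses $\sigma_n^\pm(E)$ is $\sigma_n^+(E)$ when $t\ge\bar u_n$, and $\sigma_n^-(E)$ otherwise. Therefore
$$\int_0^1N_n\,dt\ge\int_{\bar u_n}^1\langle\pi_n,(u_n-t)^+\rangle\,dt+\int_0^{\bar u_n}\langle\pi_n,(u_n-t)^-\rangle\,dt=\tfrac12\langle\pi_n,(u_n-\bar u_n)^2\rangle,$$
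which gives the first claim.

On $\sigma(Y_{1:n})$, the laws $\mathbb P$ and $\mathbb P'$ have densities $2\bar u_n$ and $2(1-\bar u_n)$ w.r.t. $\bar{\mathbb P}$. The Bayes formula gives $\mu_n=u_n\pi_n/\bar u_n$ and $\mu_n'=(1-u_n)\pi_n/(1-\bar u_n)$, hence
$$\|\mu_n-\mu_n'\|=\frac{\bar{\mathbb E}[\,|u_n-\bar u_n|\mid Y_{1:n}]}{\bar u_n(1-\bar u_n)}.\tag{2}$$
On the same $\sigma$–algebra, $\mathbb P\le M(\mathbb P\wedge\mathbb P')+(\mathbb P-M\mathbb P')^+$. The density of $\mathbb P\wedge\mathbb P'$ is at most $4\bar u_n(1-\bar u_n)$. The mass of $(\mathbb P-M\mathbb P')^+$ is at most $(\mu_0Q_1-M\mu_0'Q_1)^+(E)$, because $Y_{1:n}$ is obtained from $X_1$ through the same kernel under both laws. Integrating (2) yields (1).

For the last claim, let $\mathcal T_n=\sigma(X_k,\ k\ge n;\ Y_k,\ k\ge1)$. Given $(X_n,Y_{1:n})$, the future is independent of $J$, so $u_n=\bar{\mathbb P}[J=1\mid\mathcal T_n]$ is a reverse martingale. Since $\bar u_n$ is a martingale, $u_n-\bar u_n$ converges a.s., and the limit must be zero. The numerator in (2) then tends to zero a.s., by Hunt's dominated convergence lemma for conditional expectations. The denominator has a positive limit, because $\mathbb P$ and $\mathbb P'$ are equivalent on $\sigma(Y_k,\ k\ge1)$. □

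The next estimate is the key to the paper. The kernel $G_{n+1}$ does not appear in its right–hand side.

**Proposition 3.2.** *Let $w\ge1$ with $\bar{\mathbb E}[w(X_{n+1})]<\infty$, and write $Q=Q_{n+1}$. Then*
$$\bar{\mathbb E}[N_{n+1}(w)\mid Y_{1:n}]\le\Big(\iint\big[Qw(x)\,Qw(x')-\omega_{n+1}(x,x')\big]\,\sigma_n^+(dx)\,\sigma_n^-(dx')\Big)^{1/2}.$$

It leads to a criterion involving the signal alone.

**Theorem 3.3.** *Assume that for every initial distribution and every $\eta>0$, there are Borel sets $C_n$ and numbers $\varepsilon_n\in[0,1]$ such that*
$$\omega_{n+1}\ge\varepsilon_n\ \text{ on }C_n\times C_n,\qquad\sum_{n\ge1}\varepsilon_n=\infty,\qquad\limsup_{n\to\infty}\mathbb P[X_n\notin C_n]\le\eta .$$
*Then the signal is universally stable.*

*Proof of Proposition 3.2.* Consider first the correction step. Given $(X_{n+1},Y_{1:n})$, the observation $Y_{n+1}$ is independent of $J$. Hence
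$$u_{n+1}=\bar{\mathbb P}[J=1\mid X_{n+1},Y_{1:n}]\quad\text{a.s.}$$
Moreover $\bar{\mathbb E}[(J-t)\mathbf 1_B(X_{n+1})\mid Y_{1:n}]=(\sigma_nQ)(B)$ for every Borel set $B$. So this version of $u_{n+1}-t$ is the density of $\sigma_nQ$ w.r.t. $\pi_nQ$, and
$$\bar{\mathbb E}[\langle\sigma_{n+1}^\pm,w\rangle\mid Y_{1:n}]=\bar{\mathbb E}[w(X_{n+1})(u_{n+1}-t)^\pm\mid Y_{1:n}]=\langle(\sigma_nQ)^\pm,w\rangle .$$
By the Cauchy–Schwarz inequality,
$$\bar{\mathbb E}[N_{n+1}(w)\mid Y_{1:n}]^2\le\langle(\sigma_nQ)^+,w\rangle\,\langle(\sigma_nQ)^-,w\rangle.\tag{3}$$

Consider now the prediction step. Put $\nu_\pm=\sigma_n^\pm Q$, $\nu=\nu_+\wedge\nu_-$ and $S=\max(\sigma_n^+(E),\sigma_n^-(E))$. Then $(\sigma_nQ)^\pm=\nu_\pm-\nu$, so the right–hand side of (3) is at most
$$\langle\nu_+,w\rangle\langle\nu_-,w\rangle-\langle\nu,w\rangle\max_\pm\langle\nu_\pm,w\rangle\ \le\ \langle\sigma_n^+,Qw\rangle\langle\sigma_n^-,Qw\rangle-S\,\nu(E),$$
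where we have used $w\ge1$. The measure
$$\iint \big(Q(x,\cdot)\wedge Q(x',\cdot)\big)\,\sigma_n^+(dx)\,\sigma_n^-(dx')$$
is dominated by $S\nu_+$ and by $S\nu_-$, hence by $S\nu$. Comparing total masses gives $S\nu(E)\ge\iint\omega_{n+1}\,d\sigma_n^+\,d\sigma_n^-$. □

*Proof of Theorem 3.3.* Take $C_n$ and $\varepsilon_n$ associated with $\eta$ and with the initial distribution $\frac12(\mu_0+\mu_0')$. Write $A^\pm=\sigma_n^\pm(E)$ and $B^\pm=\sigma_n^\pm(C_n^c)$. Then $B^\pm\le A^\pm$, $A^++A^-\le1$ and $B^++B^-\le\pi_n(C_n^c)$. Using the Cauchy–Schwarz inequality in the last step,
$$\begin{aligned}\sigma_n^+(C_n)\,\sigma_n^-(C_n)&\ge A^+A^--A^+B^--A^-B^+\\&\ge N_n^2-N_n\big(\sqrt{A^+B^-}+\sqrt{A^-B^+}\big)\ \ge\ N_n^2-N_n\sqrt{\pi_n(C_n^c)} .\end{aligned}$$
Proposition 3.2 with $w=1$ yields
$$\bar{\mathbb E}[N_{n+1}\mid Y_{1:n}]\le\Big(N_n\big[(1-\varepsilon_n)N_n+\varepsilon_n\sqrt{\pi_n(C_n^c)}\,\big]\Big)^{1/2}.$$
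Bounding the geometric mean by the arithmetic mean and taking expectations, we get
$$s_{n+1}\le\Big(1-\frac{\varepsilon_n}2\Big)s_n+\frac{\varepsilon_n}2\,\bar{\mathbb P}[X_n\notin C_n]^{1/2}.\tag{4}$$
The coefficients in (4) do not depend on the sensor, $s_1\le1$, and $\sum\varepsilon_n=\infty$. Hence $\limsup_n\sup_Gs_n\le\sqrt\eta$. As $\eta$ is arbitrary, $\sup_Gs_n\to0$. By H1, the last term in (1) tends to zero as $M\to\infty$, and Lemma 3.1 concludes the proof. □

**Remark 3.4.** For a given sensor, (4) remains true if $C_n$ depends on $Y_{1:n}$. The choice $C_n=\{x:|Y_n-h(x)|\le\Delta\}$ shows that Assumptions A1 and A2 of [15] already imply stability. In what follows the sets are deterministic, and grow with the spread of the signal.

## 4 Lipschitz signals

From now on
$$X_n=f_n(X_{n-1})+W_n,\qquad |f_n(x)-f_n(x')|\le a\,|x-x'|,\tag{5}$$
where the $W_n$ are i.i.d. copies of a random vector $W$ with density $q$. The *random walk* is the case $f_n(x)=x$.

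**Assumption H2** The density $q$ is positive, and there is a constant $K\ge1$ such that
$$q(w')\le K\,q(w)\qquad\text{whenever }|w'|\ge K|w| .$$

Under H2, the density is bounded, it is bounded away from zero on compact sets, and H1 holds.

**Example 4.1.** Let $q(w)=\ell(|w|_*)$, where $|\cdot|_*$ is any norm, and $\ell$ is bounded, bounded away from zero on bounded intervals, and eventually nonincreasing. Then H2 holds. This covers the pseudo–mixing densities of [15, Example 4.3], as well as all Gaussian and Student densities.

The following is our main result.

**Theorem 4.2.** *Assume H2.*

*(i) If $a<1$, every signal (5) is universally stable.*

*(ii) If $a=1$ and $\mathbb E|W|^2=\infty$, every signal (5) is universally stable. Conversely, if $m\ge2$ and $\mathbb E|W|^2<\infty$, the filter of the random walk is unstable for some sensor.*

*(iii) If $a>1$ and $\mathbb E\log^+|W|=\infty$, every signal (5) is universally stable. Conversely, if $\mathbb E\log^+|W|<\infty$, the filter of the signal with $f_n(x)=ax$ is unstable for some sensor.*

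Let $\tau(r)=\mathbb P[|W|>r]$. For power tails the convergence can be quantified.

**Theorem 4.3.** *Assume H2, let $a=1$, and suppose that $q$ is even and that $c_1r^{-\alpha}\le\tau(r)\le c_2r^{-\alpha}$ for $r\ge1$, with $0<\alpha<2$ and $c_1>0$. There exists $\gamma>0$, depending on $q$ only, with the following property. If $\mu_0$ and $\mu_0'$ have finite moments of order $\alpha/2$, and $\mu_0Q_1\le M\mu_0'Q_1$ for some $M$, then*
$$\sup_G\ \mathbb E\|\mu_n-\mu_n'\|\le C\,n^{-\gamma}$$
*for some constant $C$ and all $n\ge1$.*

The domination condition holds if the initial distributions are comparable. It also holds if they have compact supports and $Q_1$ is pseudo–mixing.

We prove here the positive statements; the converse statements are proved in Section 5. Following Pruitt [19], let
$$\psi(r)=\mathbb E\big[1\wedge|W|^2/r^2\big].$$
Both $\tau$ and $\psi$ are continuous, and decrease strictly from 1 to 0 on $(0,\infty)$.

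**Lemma 4.4.** *Under H2, if $x$ and $x'$ belong to a ball of radius $r$, then*
$$\omega_n(x,x')\ge\kappa\,\tau(2Kar),\qquad\text{where }\kappa=K^{-1}(2K)^{-m}.$$

*Proof of Lemma 4.4.* After a translation, we may assume that $y=f_n(x)$ and $y'=f_n(x')$ have norm at most $ar$. If $|z|>ar$, then $|z-y|$ and $|z-y'|$ are at most $2|z|$. Hence $q(z-y)\wedge q(z-y')\ge q(2Kz)/K$. It remains to integrate over $|z|>ar$. □

The next lemma says that steps comparable to the spread keep occurring. Its first part is in the spirit of Feller [9].

**Lemma 4.5.** *Let $0<\eta<1$ and $b>1$.*

*(i) If $\mathbb E|W|^2=\infty$ and $r_n$ is defined by $n\psi(r_n)=\eta$, then $\sum_n\tau(b\,r_n)=\infty$.*

*(ii) If $\mathbb E\log^+|W|=\infty$ and $r_n$ is defined by $n\tau(r_n)=\eta$, then $\sum_n\tau(b^nr_n)=\infty$.*

*Proof of Lemma 4.5.* (i) The inequality $br_n<|W|$ is equivalent to $n<\eta/\psi(|W|/b)$. Since $\psi(r/b)\le b^2\psi(r)$,
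$$\sum_{n\ge1}\tau(br_n)\ge\eta\,b^{-2}\,\mathbb E[1/\psi(|W|)]-1 .$$
Let $U(r)=r^2\psi(r)=\mathbb E[|W|^2\wedge r^2]$, which increases to infinity. Because $U$ increases and $\psi$ decreases,
$$\frac{|W|^2\wedge r^2}{U(r)}\le\frac1{\psi(|W|)}\qquad\text{for all }r>0 .$$
For $s<r$ it follows that
$$1-\frac{U(s)}{U(r)}\le\frac{\mathbb E[\,|W|^2\wedge r^2;\ |W|>s]}{U(r)}\le\mathbb E[1/\psi(|W|);\ |W|>s].$$
Letting $r\to\infty$ shows that the last expectation is at least 1 for every $s$. Hence $\mathbb E[1/\psi(|W|)]=\infty$.

(ii) Suppose that the series converges. Its terms decrease, so $n\tau(b^nr_n)\to0$. For large $n$ we then have $\tau(b^nr_n)\le\eta/(2n)$, that is, $r_{2n}\le b^nr_n$. Iterating along the powers of two and using the monotonicity of $r_n$, we get $r_n\le c^n$ for some $c>1$. Then $\sum_n\tau((bc)^n)<\infty$, which means that $\mathbb E\log^+|W|<\infty$. □

*Proof of Theorem 4.2, positive statements.* We verify the assumption of Theorem 3.3, with balls $C_n$ and with $\varepsilon_n$ given by Lemma 4.4. Fix an initial distribution and $0<\eta<1$.

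(ii) Let $\hat X$ be an independent copy of the signal, with noise $\hat W_n$. Set $\Delta_n=W_n-\hat W_n$ and $\Omega_n=\{|\Delta_k|\le r\text{ for all }k\le n\}$. The law of $\Delta_n$ is symmetric and $f_n$ is 1–Lipschitz. Hence, conditionally on $(X_0,\hat X_0)$,
$$\mathbb E[\,|X_n-\hat X_n|^2;\Omega_n]\le\mathbb E[\,|X_{n-1}-\hat X_{n-1}|^2;\Omega_{n-1}]+\mathbb E[\,|\Delta_1|^2;|\Delta_1|\le r].$$
We apply the Chebyshev inequality on $\Omega_n$ and a union bound to its complement. Since $\mathbb E[1\wedge|\Delta_1|^2/r^2]\le4\psi(r)$, this gives
$$\mathbb P[|X_n-\hat X_n|>r]\le\mathbb E\big[1\wedge|X_0-\hat X_0|^2/r^2\big]+4n\psi(r).\tag{6}$$
Take $r=r_n$ with $n\psi(r_n)=\eta$, so that $r_n\to\infty$. By the Fubini theorem there are balls $C_n$ of radius $r_n$ such that $\limsup_n\mathbb P[X_n\notin C_n]\le4\eta$. The numbers $\varepsilon_n=\kappa\,\tau(2Kr_n)$ have an infinite sum by Lemma 4.5(i).

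(iii) Let $z_0=0$ and $z_n=f_n(z_{n-1})$. Then
$$|X_n-z_n|\le a^n|X_0|+\sum_{k=1}^na^{n-k}|W_k|.\tag{7}$$
Let $n\tau(r_n)=\eta$, and let $C_n$ be the ball with center $z_n$ and radius $(n+1)a^nr_n$. Then $\mathbb P[X_n\notin C_n]\le\eta+\mathbb P[|X_0|>r_n]$. We may take $\varepsilon_n=\kappa\,\tau(b^nr_n)$ with $b$ large enough, and Lemma 4.5(ii) applies.

(i) If $\mathbb E\log^+|W|=\infty$, apply (iii) with $a=2$. Otherwise $\sum_ka^k|W_k|<\infty$ a.s., and $X_n-z_n$ is tight by (7). The radius of $C_n$ and the number $\varepsilon_n>0$ can then be chosen independent of $n$. □

*Proof of Theorem 4.3.* We apply Proposition 3.2 with weights of the form $1+\theta v$, a device borrowed from Hairer and Mattingly [10]. With $z_n$ as above, set
$$\beta=\alpha/2,\qquad v(x)=(1+|x|^2)^{\beta/2},\qquad v_n(x)=v\big(n^{-1/\alpha}(x-z_n)\big).$$
The function $v$ has a bounded Hessian, and $|v(x+y)-v(x)|\le|y|^\beta$. Since $q$ is even, for $r\ge1$ and $y\in E$
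$$\mathbb E\,v(y+W/r)-v(y)\le Cr^{-2}\,\mathbb E[|W|^2;|W|\le r]+r^{-\beta}\,\mathbb E[|W|^\beta;|W|>r]\le C'r^{-\alpha}.$$
For $0<s<1$ we also have $v(sx)\le s^\beta v(x)+1-s^\beta$, because $v(sx)-s^\beta v(x)$ decreases with $|x|$.

Let $\delta_n=1-\sqrt{n/(n+1)}$, which lies between $\frac1{2(n+1)}$ and $\frac1{n+1}$. We use the two inequalities with $r=(n+1)^{1/\alpha}$ and $s^\beta=1-\delta_n$, together with $|f_{n+1}(x)-z_{n+1}|\le|x-z_n|$. This gives
$$Q_{n+1}v_{n+1}\le(1-\delta_n)\,v_n+b\,\delta_n,\qquad b=1+2C'.$$
By Lemma 4.4 and the lower bound on $\tau$, there is $\kappa'>0$ such that $\omega_{n+1}(x,x')\ge\kappa'\delta_n$ whenever $v_n(x)$ and $v_n(x')$ are at most $7b$.

Choose $\gamma_0=\min(1/7,\kappa'/20)$, $\theta=\gamma_0/b$ and $w_n=1+\theta v_n$. Then
$$\frac{Q_{n+1}w_{n+1}}{w_n}\le1-\delta_n\,\frac{\theta(v_n-b)}{1+\theta v_n}.$$
This ratio is at most $1+\gamma_0\delta_n$ everywhere, and at most $1-3\gamma_0\delta_n$ where $v_n\ge7b$. We claim that for all $x,x'$
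$$Q_{n+1}w_{n+1}(x)\,Q_{n+1}w_{n+1}(x')-\omega_{n+1}(x,x')\le(1-2\gamma_0\delta_n)\,w_n(x)\,w_n(x').\tag{8}$$
If $v_n\ge7b$ at one of the two points, (8) follows by multiplying the two ratios. Otherwise $w_n\le2$ at both points, and (8) follows from $(1+\gamma_0\delta_n)^2-\kappa'\delta_n/4\le1-2\gamma_0\delta_n$.

Proposition 3.2 and (8) give $\bar{\mathbb E}N_{n+1}(w_{n+1})\le e^{-\gamma_0\delta_n}\,\bar{\mathbb E}N_n(w_n)$. Moreover $N_n\le N_n(w_n)$, and $\bar{\mathbb E}N_1(w_1)\le\bar{\mathbb E}\,w_1(X_1)<\infty$. Hence $s_n\le Cn^{-\gamma_0/2}$ for every sensor, and (1) proves the result with $\gamma=\gamma_0/4$. □

**Remark 4.6.** We have not optimized $\gamma$, but the rate cannot be better than polynomial. For the unobserved random walk and $x\neq0$, translation invariance gives $\|\delta_0Q^n-\delta_{kx}Q^n\|\le k\,\|\delta_0Q^n-\delta_xQ^n\|$. By (6), the left–hand side exceeds 1 for some $k$ of order $n^{1/\alpha}$.

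## 5 Unstable filters

Let $W$ be centered, with finite variance and a bounded density. The local limit theorem [2, Theorem 19.1] states that the density of $n^{-1/2}(W_1+\dots+W_n)$ converges uniformly to the Gaussian density with the same covariance. In particular, a finite variance random walk satisfying H2 forgets its starting point in total variation. The following result shows that observing it can destroy this property.

**Theorem 5.1.** *Let the signal be the random walk, and assume H2 and $\mathbb E|W|^2<\infty$. In each of the cases below, for every $\delta>0$ there are a sensor and two Dirac initial distributions such that*
$$\inf_{n\ge1}\ \mathbb E\|\mu_n-\mu_n'\|\ge2-\delta .$$

*(i) $m\ge2$.*

*(ii) $m\ge3$ and $q$ is even. Here one can use the fixed sensor $Y_n=X_nX_n^{\mathsf T}+V_n$, where the $V_n$ are i.i.d. standard Gaussian matrices.*

*(iii) $m\ge1$, $\int_0^\infty\sqrt{\tau(r)}\,dr<\infty$, and for some unit vector $e$ and some constant $I$*
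$$\int\big(\sqrt{q(w+te)}-\sqrt{q(w)}\big)^2dw\le I\,t^2\qquad\text{for all }t\in\mathbb R.\tag{9}$$
*Here one can use an open–loop sensor $Y_n=h_n(X_n)+V_n$, with smooth functions $h_n$ and standard Gaussian noise in $\mathbb R^2$.*

The conditions in (iii) hold if $q$ has finite Fisher information and a finite moment of some order larger than two. All the constructions use the same test.

**Lemma 5.2.** *Let $H_n\subset E$ depend measurably on $Y_{1:n}$. Suppose that*
$$\mathbb P[X_n\in H_n]\ge1-\eta,\qquad\mathbb P'[X_n\in H_n]\le\eta,\qquad\sup_{B\in\sigma(Y_{1:n})}|\mathbb P[B]-\mathbb P'[B]|\le\eta .$$
*Then $\mathbb E\|\mu_n-\mu_n'\|\ge2-6\eta$.*

*Proof of Lemma 5.2.* We have $\mathbb E\,\mu_n(H_n)\ge1-\eta$ and $\mathbb E\,\mu_n'(H_n)\le\mathbb E'\mu_n'(H_n)+\eta\le2\eta$. Finally $\|\mu_n-\mu_n'\|\ge2(\mu_n(H_n)-\mu_n'(H_n))$. □

Mixing each initial distribution with a small proportion of the other changes $\eta$ only slightly. The examples below are therefore also unstable for comparable initial distributions, which is the setting of [15].

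*Proof of Theorem 5.1(i).* The sensor reports the steps of two walks which move apart, without telling which one is the signal. The two walks form a discrete version of the perverse coupling of Brownian motions, see Kendall [13].

Let $B$ be the unit ball, and choose $c>0$ with $q\ge c$ on $B$. For a unit vector $e$, let $R_ew=2\langle w,e\rangle e-w$. Let $S_e$ be the Markov kernel which replaces $w$ by $R_ew$ with probability $c\mathbf 1_B(w)/q(w)$, and otherwise leaves $w$ unchanged. The distribution
$$\Pi_e(dw,dw')=q(w)\,dw\,S_e(w,dw')$$
is the sum of the image of $c\mathbf 1_B\,dw$ under $w\mapsto(w,R_ew)$ and the image of $(q-c\mathbf 1_B)\,dw$ under $w\mapsto(w,w)$. It has the following properties.

- It is symmetric in $(w,w')$, and both marginals have density $q$.
- Almost surely, $|w|=|w'|$ and $w-w'$ is orthogonal to $e$.
- The law of $(|w|,|w-w'|)$ does not depend on $e$, and $|w-w'|^2$ has a positive mean because $m\ge2$.

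The observations are pairs $Y_n=(w_n,w_n')$. Given $x\neq0$, define
$$\xi_n=x+\sum_{k\le n}w_k,\qquad\xi_n'=-x+\sum_{k\le n}w_k',\qquad D_n=\xi_n-\xi_n',\qquad e_n=D_n/|D_n| .$$
If $|X_n-\xi_{n-1}|\le|X_n-\xi_{n-1}'|$, the sensor sets $w_n=X_n-\xi_{n-1}$ and draws $w_n'$ from $S_{e_{n-1}}(w_n,\cdot)$. Otherwise it sets $w_n'=X_n-\xi_{n-1}'$ and draws $w_n$ from $S_{e_{n-1}}(w_n',\cdot)$. By orthogonality,
$$|D_n|^2=4|x|^2+\sum_{k\le n}|w_k-w_k'|^2 .$$

Consider a reference sequence in which $(w_n,w_n')$ has conditional distribution $\Pi_{e_{n-1}}$ given the past. The pairs $(|w_n|,|w_n-w_n'|)$ are then i.i.d., with a law that does not depend on $x$. Finite variance gives $|w_n|^2/n\to0$ a.s., so by the law of large numbers
$$\sup_{n\ge1}\Big(4|w_n|^2-\sum_{k<n}|w_k-w_k'|^2\Big)<\infty\quad\text{a.s.}$$
Hence the event $\Omega_*=\{|w_n|<\frac12|D_{n-1}|\text{ for all }n\}$ has probability at least $1-\eta$ when $|x|$ is large.

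Couple the model started at $x$ with the reference sequence by taking $W_n=w_n$. As long as $|w_n|<\frac12|D_{n-1}|$, the state $X_n=\xi_n$ is closer to $\xi_{n-1}$ than to $\xi'_{n-1}$, and the output of the sensor can be taken equal to the reference pair. The same holds for the model started at $-x$, with $W_n=w_n'$ and $X_n=\xi_n'$. On $\Omega_*$ the two models produce identical observations, so Lemma 5.2 applies with $H_n=\{\xi_n\}$. □

*Proof of Theorem 5.1(ii).* The sensor hides a symmetry, as in the examples of Kaijser [11] and of Rebeschini and van Handel [20]. Let $\mu_0=\delta_x$ and $\mu_0'=\delta_{-x}$. The law of $(X,Y)$ under $\mathbb P'$ is that of $(-X,Y)$ under $\mathbb P$, so the observations have the same law in both models.

Let $\Gamma_x(r)=\sum_{n\ge0}\mathbb P[|X_n|\le r]$. By the local limit theorem, and since $m\ge3$,
$$\Gamma_x(r)\le1+\sum_{n\ge1}\big(1\wedge Cr^mn^{-m/2}\big)\le C'(1+r^2).$$
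By dominated convergence, $\Gamma_x(r)\to0$ as $|x|\to\infty$ for each $r$. Let
$$\Omega_*=\big\{|W_n|\le\tfrac14|X_{n-1}|\ \text{ and }\ \|V_n\|_{\rm op}\le\tfrac18|X_n|^2\ \text{ for all }n\ge1\big\}.$$
Both $W_{n+1}$ and $V_n$ are independent of $X_n$, hence
$$\mathbb P[\Omega_*^c]\le\mathbb E\,\Gamma_x(4|W|)+\mathbb E\,\Gamma_x\big(\sqrt{8\|V_1\|_{\rm op}}\big).$$
Since $\mathbb E|W|^2<\infty$, a second use of dominated convergence shows that this is at most $\eta$ for large $|x|$.

Put $e_n=X_n/|X_n|$, $\xi_0=x/|x|$ and $\xi_n=Y_n\xi_{n-1}/|Y_n\xi_{n-1}|$. We show by induction that $|\xi_n-e_n|\le\frac12$ on $\Omega_*$, using the inequality $\big|\frac y{|y|}-\frac z{|z|}\big|\le\frac{2|y-z|}{|y|}$. This inequality gives $|e_n-e_{n-1}|\le\frac12$. Hence $|\xi_{n-1}-e_n|\le1$, that is, $\langle e_n,\xi_{n-1}\rangle\ge\frac12$. Since
$$Y_n\xi_{n-1}=|X_n|^2\langle e_n,\xi_{n-1}\rangle\,e_n+V_n\xi_{n-1},$$
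the same inequality gives $|\xi_n-e_n|\le4\|V_n\|_{\rm op}/|X_n|^2\le\frac12$.

Lemma 5.2 therefore applies with $H_n=\{z:\langle z,\xi_n\rangle>0\}$. □

*Proof of Theorem 5.1(iii).* We observe a phase whose wavelength grows slowly, and use the idea of Shepp [21] that a square summable shift of the steps cannot be detected with certainty.

Choose $L_0>0$ such that $\int_{L_0}^\infty\sqrt{\tau(r/8)}\,dr\le\eta$, and define $L_t$ by $\int_{L_0}^{L_t}\tau(r/8)^{-1/2}dr=t$. Then $\dot L_t=\sqrt{\tau(L_t/8)}$, so $L$ is increasing and concave, and
$$\int_0^\infty\dot L_t^2\,dt=\int_0^\infty\tau(L_t/8)\,dt\le\eta .$$
Consequently
$$\sum_{n\ge1}\tau(L_n/8)\le\eta,\qquad\sum_{n\ge1}(L_n-L_{n-1})^2\le\eta.\tag{10}$$
Identify $\mathbb R^2$ with $\mathbb C$, and set
$$Y_n=A_n\exp(2\pi i\,\theta_n)+V_n,\qquad\theta_n=\langle X_n,e\rangle/L_n,$$
where the constants $A_n$ are so large that $\sum_n\mathbb P[|V_n|>A_n/2]\le\eta$.

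Take $\mu_0=\delta_0$. The event $\Omega_*=\{|W_n|\le L_n/8\text{ and }|V_n|\le A_n/2\text{ for all }n\}$ has probability at least $1-2\eta$. On this event $|X_n|\le nL_n/8$. Concavity gives $n(L_{n+1}-L_n)\le L_n$, hence
$$|\theta_{n+1}-\theta_n|\le\frac{|W_{n+1}|}{L_{n+1}}+\frac{|X_n|\,(L_{n+1}-L_n)}{L_nL_{n+1}}\le\frac14 .$$
Let $\xi_0=0$, and let $\xi_n$ be the solution of $\exp(2\pi i\xi_n)=Y_n/|Y_n|$ nearest to $\xi_{n-1}$. On $\Omega_*$, some solution lies within $\frac1{12}$ of $\theta_n$. Since $\frac1{12}+\frac14+\frac1{12}<\frac12$, induction gives $|\xi_n-\theta_n|\le\frac1{12}$. Thus on $\Omega_*$ the set
$$H_n=\{z:|\langle z,e\rangle/L_n-\xi_n|<\tfrac12\}$$
contains $X_n$, and does not contain $\tilde X_n=X_n+L_ne$.

The trajectory $\tilde X$ produces the same observations as $X$. It starts from $L_0e$, and has independent steps $W_n+(L_n-L_{n-1})e$. Take $\mu_0'=\delta_{L_0e}$. The squared Hellinger distance is subadditive over products. By (9) and (10), the law of $(\tilde X_{0:n},Y_{1:n})$ under $\mathbb P$ and the law of $(X_{0:n},Y_{1:n})$ under $\mathbb P'$ differ by at most $\sqrt{I\eta}$ on every event. Lemma 5.2 applies with $2\eta+\sqrt{I\eta}$ in place of $\eta$. □

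*Proof of Theorem 4.2, converse statements.* The converse in (ii) is Theorem 5.1(i). For (iii), take constant observations, $\mu_0=\delta_x$ and $\mu_0'=\delta_{-x}$. The variable $Z=\sum_ka^{-k}|W_k|$ is a.s. finite, and $|a^{-n}X_n-X_0|\le Z$. Lemma 5.2 applies with $H_n=\{z:\langle z,x\rangle>0\}$ and $\eta=\mathbb P[Z\ge|x|]$, which is small for large $|x|$. □

## 6 Stability of the filter for fixed sensors

In dimensions one and two, the sensors constructed above change with time. This is unavoidable, and the classification for fixed sensors is complete in every dimension.

**Theorem 6.1.** *Let the signal be the random walk, with an even density satisfying H2. The filter is stable for every fixed sensor if and only if*
$$m\le2\qquad\text{or}\qquad\mathbb E|W|^2=\infty .$$

Only the case of finite variance with $m\le2$ remains to be treated. Let $Y=(Y_n,\ n\ge1)$ and $\mathcal T=\bigcap_n\mathcal T_n$.

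**Proposition 6.2.** *In the setting of Theorem 6.1, assume that $m\le2$, that $\mathbb E|W|^2<\infty$, and that the sensor is fixed. Then every event in $\mathcal T$ coincides a.s. with an event in $\sigma(Y)$.*

*Proof of Theorem 6.1.* Necessity is Theorem 5.1(ii), and the case of infinite variance is Theorem 4.2(ii). In the remaining case, Proposition 6.2 gives
$$\lim_nu_n=\bar{\mathbb P}[J=1\mid\mathcal T]=\bar{\mathbb P}[J=1\mid Y]=\lim_n\bar u_n,$$
and Lemma 3.1 applies. □

*Proof of Proposition 6.2.* We combine the splitting method of Nummelin [17] with a pathwise form of the entropy argument of Derriennic [7] and of Kaimanovich and Vershik [12].

*Step 1: regeneration.* Fix a unit vector $e$. By H2, $q(z-x)\ge q(K(|z|+1)e)/K$ for $|x|\le1$. Hence $Q(x,\cdot)\ge\varepsilon\lambda$ on the unit ball, where $\varepsilon>0$ and $\lambda$ is a probability distribution with a positive density. The statement to be proved depends only on the null sets of $\sigma(X_n,Y_n,\ n\ge1)$, so we may assume that $X_1\sim\lambda$.

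Whenever $|X_n|\le1$, with probability $\varepsilon$ draw $X_{n+1}$ from $\lambda$ and call $n+1$ a regeneration time; otherwise use the residual kernel. Let $1=T_0<T_1<\cdots$ be the regeneration times.

Let $g_n$ be the probability that $n$ is one of them. The local limit theorem and $m\le2$ give $g_{n+1}=\varepsilon\,\mathbb P[|X_n|\le1]\ge c/n$ for large $n$. Decomposing according to the last regeneration up to time $n$, we get $\mathbb P[T_1-T_0\ge n]\sum_{k\le n}g_k\le1$. Therefore
$$\mathbb P[T_1-T_0>r]\le C/\log r,\qquad r\ge2.\tag{11}$$
In particular all the $T_k$ are finite. Since the sensor is fixed, the cycles $\{(X_n,Y_n),\ T_{k-1}\le n<T_k\}$ are i.i.d. Let $\Theta$ be the ergodic shift which deletes the first cycle.

*Step 2: a product formula.* Let $\Phi_k$ be the value at $t=T_k$ of $\mathbb P[T_k=t\mid Y]$. For $k<n$, independence of the cycles shows that the conditional law of $T_n$ given $(T_{1:k},Y)$ depends only on $(T_k,Y)$, and that its mass at the actual value $T_n$ is $\Phi_{n-k}\circ\Theta^k$. The Bayes formula gives
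$$R_{k,n}:=\frac{\Phi_{n-k}\circ\Theta^k}{\Phi_n}=\frac{\mathbb P[T_{1:k}=s\mid T_n,Y]}{\mathbb P[T_{1:k}=s\mid Y]}\bigg|_{s=T_{1:k}} .$$
The same identity holds with $T_k$ in place of $T_{1:k}$, so $R_{k,n}\le1/\Phi_k$. Also $R_{k,n}=\prod_{i=0}^{k-1}R_{1,n-i}\circ\Theta^i$.

Let $\mathcal G_n$ be generated by $T_n$, by $Y$, and by the cycles after the $n$th. These $\sigma$–algebras decrease to a limit $\mathcal G$, which contains $\mathcal T$. In the numerator above, conditioning on $(T_n,Y)$ is the same as conditioning on $\mathcal G_n$. By reverse martingale convergence, $R_{k,n}$ tends a.s. to the positive variable
$$R_k=\frac{\mathbb P[T_{1:k}=s\mid\mathcal G]}{\mathbb P[T_{1:k}=s\mid Y]}\bigg|_{s=T_{1:k}},\qquad\text{and}\qquad R_k=\prod_{i=0}^{k-1}R_1\circ\Theta^i\le\frac1{\Phi_k}.\tag{12}$$
Conditioning on $\mathcal G$ shows that $\mathbb E[1/R_1]\le1$. In particular the negative part of $\log R_1$ is integrable.

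*Step 3: the product is trivial.* We have $\mathbb E[1/(\Phi_kT_k^2)]\le\sum_tt^{-2}$. By the Borel–Cantelli lemma, $1/\Phi_k\le k^2T_k^2$ for all large $k$. The ergodic theorem and (12) yield
$$\mathbb E\log R_1\le2\liminf_{k\to\infty}\frac{\log T_k}k\quad\text{a.s.}\tag{13}$$
Fix $\delta>0$. By (11), for large $k$ the first $k$ cycles all have length at most $e^{\delta k}$ with probability at least $(1-C/(\delta k))^k$, which tends to $e^{-C/\delta}>0$. So with positive probability this happens for infinitely many $k$. The left–hand side of (13) is a constant, hence it is at most $2\delta$.

Thus $\mathbb E\log R_1\le0$, and $\mathbb E[\log R_1+1/R_1-1]\le0$. The integrand is nonnegative and vanishes only at $R_1=1$. Therefore $R_k=1$ a.s. for all $k$. By (12), the sequence $T=(T_k,\ k\ge1)$ is conditionally independent of $\mathcal G$ given $Y$.

*Step 4: conclusion.* Let $A\in\mathcal T$. Given $(T,Y)$ the cycles are independent, and $A$ does not depend on any finite number of them. The Kolmogorov zero–one law gives $\mathbf 1_A=\mathbb P[A\mid T,Y]$ a.s. Since $A\in\mathcal G$, Step 3 shows that this equals $\mathbb P[A\mid Y]$. □

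**Example 6.3.** (Example 4.1 continued) Consider the random walks on $\mathbb R$ with the three densities listed in [15, Example 4.3].

- For $q(x)\propto(1+|x|/p)^{-p}$, the walk is universally stable if and only if $p\le3$. If $p<3$, the rate is polynomial, uniformly over all sensors, for compactly supported initial distributions.
- For $p>3$, and for the exponential and logistic densities, the filter is stable for every fixed sensor by Theorem 6.1. It is unstable for some open–loop sensor with Gaussian noise by Theorem 5.1(iii), since these densities have finite Fisher information and a finite moment of order larger than two.

More generally, let $q(w)\propto(1+|w|)^{-m-\alpha}$ on $\mathbb R^m$, with $m\ge1$ and $\alpha>0$. This pseudo–mixing walk is universally stable if and only if $\alpha\le2$.

## References

[1] R. Atar and O. Zeitouni. Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré Probab. Statist.*, 33:697–725, 1997.

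[2] R. N. Bhattacharya and R. Ranga Rao. *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

[3] A. Budhiraja and D. Ocone. Exponential stability in discrete–time filtering for non–ergodic signals. *Stochastic Process. Appl.*, 82:245–257, 1999.

[4] P. Chigansky and R. Liptser. Stability of nonlinear filters in nonmixing case. *Ann. Appl. Probab.*, 14:2038–2056, 2004.

[5] J. M. C. Clark, D. Ocone, and C. Coumarbatch. Relative entropy and error bounds for filtering of Markov processes. *Math. Control Signals Systems*, 12:346–360, 1999.

[6] P. Del Moral and A. Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.*, 37:155–194, 2001.

[7] Y. Derriennic. Quelques applications du théorème ergodique sous–additif. *Astérisque*, 74:183–201, 1980.

[8] R. Douc, E. Gassiat, B. Landelle, and E. Moulines. Forgetting of the initial distribution for nonergodic hidden Markov chains. *Ann. Appl. Probab.*, 20:1638–1662, 2010.

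[9] W. Feller. An extension of the law of the iterated logarithm to variables without variance. *J. Math. Mech.*, 18:343–355, 1968.

[10] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, pages 109–117. Birkhäuser, 2011.

[11] T. Kaijser. A limit theorem for partially observed Markov chains. *Ann. Probab.*, 3:677–696, 1975.

[12] V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.*, 11:457–490, 1983.

[13] W. S. Kendall. Brownian couplings, convexity, and shy–ness. *Electron. Commun. Probab.*, 14:66–80, 2009.

[14] J. W. Kim, P. G. Mehta, and S. Meyn. The conditional Poincaré inequality for filter stability. In *Proc. 60th IEEE Conference on Decision and Control*, 2021.

[15] F. Le Gland and N. Oudjane. A robustification approach to stability and to uniform particle approximation of nonlinear filters: the example of pseudo–mixing signals. Rapport de Recherche 4431, INRIA, 2002. Published in *Stochastic Process. Appl.*, 106:279–316, 2003. Numbering refers to the report.

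[16] C. McDonald and S. Yüksel. Exponential filter stability via Dobrushin's coefficient. *Electron. Commun. Probab.*, 25, 2020.

[17] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 43:309–318, 1978.

[18] N. Oudjane and S. Rubenthaler. Stability and uniform particle approximation of nonlinear filters in case of non ergodic signals. *Stoch. Anal. Appl.*, 23:421–448, 2005.

[19] W. E. Pruitt. The growth of random walks and Lévy processes. *Ann. Probab.*, 9:948–956, 1981.

[20] P. Rebeschini and R. van Handel. Phase transitions in nonlinear filtering. *Electron. J. Probab.*, 20, 2015.

[21] L. A. Shepp. Distinguishing a sequence of random variables from a translate of itself. *Ann. Math. Statist.*, 36:1107–1112, 1965.

[22] R. van Handel. Discrete time nonlinear filters with informative observations are stable. *Electron. Commun. Probab.*, 13:562–575, 2008.

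[23] R. van Handel. The stability of conditional Markov processes and Markov chains in random environments. *Ann. Probab.*, 37:1876–1925, 2009.
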